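# The Price of Myopic Posterior Sampling in Bayesian Linear Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic Posterior Sampling (MPS) chooses each experiment by drawing a parameter from the posterior and minimising the next penalty as if the draw were correct. We determine what this costs, relative to the optimal design, when estimating a linear function of the parameter in Gaussian linear regression. With $K$ actions, the worst-case asymptotic ratio of final Bayes risks is $\Theta(\sqrt K)$. In dimension $d$, the worst-case ratio of cumulative risks is $\Theta(d/\sqrt{\log d})$, whereas a design that ignores the goal already guarantees $d$. More generally, with $K\ge 2d$ actions and $m$ draws averaged per round, the worst-case cumulative ratio is
$$\Theta\left(1+\sqrt{\frac{d\min\{d,\log K\}}{m+\log d}}\right).$$
The upper bounds hold for every Gaussian prior and linear goal, including problems on which the exact greedy rule is arbitrarily inefficient. The lower bounds hold even for a scalar target that can be measured directly.

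## 1 Introduction

Suppose a laboratory wants to estimate one coefficient of a linear model. One assay measures it directly. Many others respond to it weakly and are dominated by nuisance effects. A goal-oriented design method ought to concentrate on the first assay.

Kandasamy et al. [1] proposed MPS as a general method of this kind. Their motivating example is active learning under squared estimation error, and their second experiment is Gaussian linear regression. They report performance comparable to specialised methods. Their theory concerns bounded penalties and additive regret of order $\sqrt n$ or more. In linear regression, however, even random sampling has cumulative penalty $O(\log n)$. What distinguishes design rules here is the constant in the risk, which determines how many experiments a given accuracy requires.

We therefore ask: *by what factor can the risk of MPS exceed that of the optimal design, and how many posterior draws per round make this factor bounded?* Our contributions are as follows.

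1. We bound the asymptotic ratio in terms of $d$, $K$ and $m$ alone. The prior, the goal and the conditioning of the actions do not enter.
2. We prove matching lower bounds. In particular, $\Theta(d\min\{d,\log K\})$ draws per round are necessary and sufficient for a bounded cumulative ratio. For rich action sets this is $\Theta(d^2)$.
3. For scalar goals, we show that sampling only the target, and integrating out the nuisance, removes the dependence on $d$ and $K$.

**Related work:** Optimal linear designs and their greedy construction are classical [2, 3, 4], and [5] gives a recent asymptotic optimality theorem for a one-step variance rule. The closest risk guarantee is due to Mussmann [6]. For greedy subset selection with the whole parameter as the goal, he proves a ratio linear in the largest prior leverage, and shows that this dependence is necessary. These results concern rules that average over the posterior. The sampling error in the MPS score does not become negligible relative to its mean, so they do not apply to MPS. Our asymptotic bounds also have no leverage factor.

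Sellke and Valiant [7] show that Thompson sampling is 2-competitive for mistakes in Bayesian bandits with independent arms. Our lower bound rules out a universal constant for MPS. Takeno [8] gives regret guarantees for a Monte Carlo look-ahead rule in Bayesian optimisation. It is also known that Frank–Wolfe steps with noisy gradients can reach poor solutions [9]. We know of no earlier bound, upper or lower, on the efficiency of MPS.

Our proof borrows the comparison of progress with information gained from Russo and Van Roy [10], and the log-determinant bound from the bandit literature [11]. The sharp denominator $m+\log d$ needs an additional ingredient, a one-sided inequality for maxima of Gaussian quadratic forms (Lemma 4).

## 2 Set up and Method

A *problem* consists of a prior $\theta_\star\sim N(0,\Sigma_0)$ with $\Sigma_0\succ0$, a finite set $\mathcal X$ spanning the parameter space, and a matrix $A\ne0$. Action $x\in\mathcal X$ returns $x^\top\theta_\star$ plus independent $N(0,1)$ noise. Actions may be repeated. Following [1], the penalty of a data sequence $D$ is
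$$\lambda(\theta,D)=|A(\theta-\hat\theta(D))|^2 .$$
We take $\hat\theta(D)$ to be the posterior mean, which is also the maximum a posteriori estimate.

Let $\Sigma_t$ be the posterior covariance after $t$ rounds, $W=A^\top A$, and $V_t=\operatorname{tr}(W\Sigma_t)$. A policy $\pi$ sees the data but not $\theta_\star$. Its expected final and cumulative penalties are
$$R_n(\pi)=\mathbb E V_n,\qquad J_n(\pi)=\sum_{t=1}^nR_t(\pi).$$
Write $R_n^\star$ and $J_n^\star$ for their infima over policies.

For a distribution $\mu$ on $\mathcal X$, put $M(\mu)=\sum_x\mu_xxx^\top$. The optimal design value is
$$\Phi=\inf_{\mu:\,M(\mu)\succ0}\operatorname{tr}(WM(\mu)^{-1})>0.$$
Choose $t_0$ with $\Sigma_0^{-1}\preceq t_0M(\mathrm{uniform})$. Then every policy has $V_n\ge\Phi/(n+t_0)$. Conversely, playing actions in proportions $\mu$ gives $nV_n\to\operatorname{tr}(WM(\mu)^{-1})$. Hence
$$R_n^\star\sim\Phi/n,\qquad J_n^\star\sim\Phi\log n.\tag{1}$$

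**Notation:** For $2\le d\le K$, let $\mathcal P(d,K)$ be the class of problems with dimension *at most* $d$ and *at most* $K$ actions. Set
$$L=\min\{d,\log K\},\qquad \rho_m(d,K)=1+\sqrt{\frac{dL}{m+\log d}},\qquad \kappa=1+\max_xx^\top\Sigma_0x.$$
The maximum information gain $\Psi_n$ is the largest value of $\frac12\log\det(\Sigma_0\Sigma_n^{-1})$ over sequences of $n$ actions. It satisfies $2\Psi_n\le d\log n+O(1)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### Posterior sampling with $m$ draws

> **Algorithm 1 ($\pi_m$).** In each round, with current data $D$:
> 1. Draw $\theta_1,\dots,\theta_m$ independently from the posterior.
> 2. Play an action minimising $\frac1m\sum_i\mathbb E_{Y\sim N(x^\top\theta_i,1)}\,\lambda(\theta_i,D\cup\{(x,Y)\})$.

MPS is $\pi_1$. Our results hold for every tie-breaking rule.

Fix a round and drop the time index. Define
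$$\sigma_x^2=x^\top\Sigma x,\qquad u=\frac{\Sigma^{1/2}x}{\sqrt{1+\sigma_x^2}},\qquad B=\Sigma^{1/2}W\Sigma^{1/2},\qquad G(u)=u^\top Bu.$$
We identify actions with their vectors $u$. Note that $|u|<1$ and $\operatorname{tr}B=V$. Playing $u$ replaces $\Sigma$ by $\Sigma^{1/2}(I-uu^\top)\Sigma^{1/2}$, so it lowers $V$ by $G(u)$. The *exact greedy rule* maximises $G$.

Write $\theta_i=\hat\theta+\Sigma^{1/2}z_i$, so that $Z=(z_1,\dots,z_m)$ is a standard Gaussian matrix. Under $\theta_i$, the estimation error after playing $u$ is $\Sigma^{1/2}[z_i-u(u^\top z_i+\varepsilon)]$, where $\varepsilon\sim N(0,1-|u|^2)$. Thus $\pi_m$ maximises the *score*
$$g(u,Z)=\frac2mQ_u(Z)-G(u)\Big(1-|u|^2+\frac{|Z^\top u|^2}m\Big),\qquad Q_u(Z)=\langle Z^\top u,Z^\top Bu\rangle.\tag{2}$$
In particular, $\mathbb Eg(u,Z)=G(u)$ and $g\le 2Q_u/m$.

## 3 Examples

### 3.1 A useless action

Take one dimension, prior variance 1, $A=1$ and $\mathcal X=\{0,1\}$. By (2), MPS prefers the informative action exactly when $z^2>1/(2+V)$. The probability of this event decreases to
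$$p_\circ=\mathbb P(z^2>1/2)\approx0.4795 .$$
So MPS spends about 52% of its budget, in the long run, on an action that reveals nothing.

### 3.2 A trap for the exact greedy rule

Take prior $N(0,I_2)$, the first coordinate as the goal, and actions $(1,0)$ and $(b,\pm b^2)$ with $b>1$. As long as only $(1,0)$ has been played, its gain is $V^2/(1+V)\ge V^2/2$. The other two actions gain $V^2b^2/(1+b^2V+b^4)<V^2/2$.

The exact greedy rule therefore never plays them, and has risk $1/(1+n)$. Alternating between them gives $1/(1+nb^2)$ for even $n$. The greedy ratio is thus asymptotically at least $b^2$. In contrast, Theorem 1 below bounds the asymptotic ratio of every $\pi_m$ by an absolute constant on these problems. Here sampling noise helps.

### 3.3 Decoys

Let the goal be the first coordinate. Offer the direct measurement $(1,0)$ and *decoys* $(\epsilon,w)$, where $w$ ranges over many nuisance directions. The following heuristic for $m=1$ is made rigorous in Appendix B.5.

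If the sampled error in the goal is $r$ standard deviations, the direct measurement scores about $r^2V^2$. Some decoy's sampled nuisance error happens to align with that error, and this decoy scores about $\epsilon rV^{3/2}\sqrt{dL/n}$. When $V\approx1/(\epsilon^2n)$, the direct measurement wins only if $r\gtrsim\epsilon^2\sqrt{dL}$. This event has probability at most $1/d$ once $\epsilon^2\gtrsim\sqrt{\log d/(dL)}$. The risk then stays a factor of order $1/\epsilon^2$ above the optimum.

## 4 Theoretical Analysis

**Theorem 1.** *For every problem in $\mathcal P(d,K)$ and every $m\ge1$,*
$$\text{(a)}\quad\limsup_{n\to\infty}\frac{J_n(\pi_m)}{J_n^\star}\le C\rho_m(d,K),\qquad\quad\text{(b)}\quad\limsup_{n\to\infty}\frac{R_n(\pi_m)}{R_n^\star}\le C\rho_m(K,K).$$
*Moreover, for every $n\ge1$,*
$$\text{(c)}\quad R_n(\pi_m)\le\frac{C\kappa\Phi}n\left(1+\sqrt{\frac{L\min\{K,\Psi_n\}}m}\right).$$

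**Theorem 2.** *Let $d\ge2$, $K\ge2d$ and $m\ge1$. There is a problem in $\mathcal P(d,K)$, with a scalar goal and $\kappa\le2$, on which repeating a single action has risk at most $1/n$, whereas*
$$R_n(\pi_m)\ge c\,\rho_m(d,K)/n\qquad\text{for all }n\ge d^2.$$

Summing over $n$ shows that part (a) of Theorem 1 is tight. Taking $d=\lfloor K/2\rfloor$ shows that part (b) is tight. For MPS itself, the worst-case asymptotic ratios are therefore as follows.

| Class of problems | Criterion | Ratio |
|---|---|---|
| $K$ actions, any dimension | final or cumulative | $\Theta(\sqrt K)$ |
| dimension $d$, $2d\le K\le d^{O(1)}$ | cumulative | $\Theta(\sqrt d)$ |
| dimension $d$, any number of actions | cumulative | $\Theta(d/\sqrt{\log d})$ |

By (1), part (a) also bounds $\liminf_nR_n(\pi_m)/R_n^\star$. The worst case of that quantity is therefore $\Theta(\rho_m(d,K))$ as well.

For comparison, uniform allocation has ratio at most $K$. A D-optimal design $\mu_D$ has ratio at most $d$ for all goals at once, because $xx^\top\preceq dM(\mu_D)$ for every action [3]. On rich action sets, knowing the goal thus improves the worst case of MPS by only a factor of order $\sqrt{\log d}$ over this guarantee.

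For each fixed $n\ge d^2$, the lower bound on the ratio also holds for a problem with $A=I$. Replace $W$ by $W+\omega I$. Scores are linear in $W$, so as $\omega\downarrow0$ the first $n$ choices converge to those at $\omega=0$ under a particular tie-breaking rule. Fix a small $\omega$ and change coordinates by $(W+\omega I)^{1/2}$.

The next result identifies the sampled nuisance as the source of the loss in Theorem 2.

**Proposition 1.** *Let the goal $\tau=A\theta$ be scalar. Consider the policy that draws only $\tau$ from the posterior and minimises the expected next penalty given the data and this value. Its risk is at most $\kappa\Phi/(p_\circ(n+1))<2.09\,\kappa\Phi/n$.*

*Proof.* Write $B=Vvv^\top$ with $|v|=1$. The draw determines $s=v^\top z$. With $q=G(u)/V\in[0,1)$, equation (2) gives
$$\mathbb E[g\mid s]=V[q(2s^2-1)+q^2(1-s^2)].$$
The derivative in $q$ is $V[(1-q)(2s^2-1)+q]$. So whenever $s^2>1/2$, the policy maximises $G$.

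By Lemma 5 below, $\max G\ge V^2/(\kappa\Phi)$. Each such round therefore raises $1/V$ by at least $1/(\kappa\Phi)$. The same inequality gives $V_0\le\kappa\Phi$. Hence $V_n\le\kappa\Phi/(1+S)$ with $S\sim\mathrm{Bin}(n,p_\circ)$, and $\mathbb E(1+S)^{-1}\le1/(p_\circ(n+1))$. ∎

## 5 Conclusion

In linear design, posterior sampling escapes traps that hold the exact greedy rule forever. It also favours experiments in which a sampled nuisance error appears useful. Theorems 1 and 2 give the order of the resulting worst-case cost, although we have not optimised the constants.

We leave open whether $\rho_m(K,K)$ can be replaced by $\rho_m(d,K)$ in Theorem 1(b). This would follow if $nR_n(\pi_m)$ always converged. Extending the upper bounds to nonlinear models is also open.

## Appendix A: Ancillary Material

We use the following standard facts [12, 13, 14]. Here $z$ is a standard Gaussian vector and $\|\cdot\|_r$ is the $L^r$ norm.

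- A polynomial $f(z)$ of degree at most two satisfies $\|f\|_4\le3\|f\|_2$.
- If $S$ is a seminorm, then $\|S(z)\|_2\le C\operatorname{median}S(z)$.
- For locally Lipschitz $f$, $\operatorname{Var}f(z)\le\mathbb E|\nabla f(z)|^2$ (the Poincaré inequality).
- For $B\succeq0$, each of the following events has probability at most $e^{-s}$:
$$|B^{1/2}z|>\sqrt{\operatorname{tr}B}+\sqrt{2s\|B\|},\qquad \chi_k^2>k+2\sqrt{ks}+2s,\qquad \chi_k^2<k-2\sqrt{ks}.$$
- The unit sphere of $\mathbb R^k$ has a $\frac12$-net of at most $5^k$ points. The convex hull of such a net contains the ball of radius $\frac12$.

**Lemma 1.** *A Gaussian polynomial $f$ of degree at most two satisfies $\|f\|_2\le9\|f\|_1$. If also $\mathbb Ef\ge0$, then $\mathbb P(f\ge\|f\|_2/36)\ge p_0:=36^{-2}$.*

*Proof.* The first claim follows from $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. If $\mathbb Ef\ge0$, then $\mathbb Ef_+\ge\|f\|_1/2\ge\|f\|_2/18$. Apply the Paley–Zygmund inequality to $f_+$. ∎

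**Lemma 2.** *Let $\xi_1,\dots,\xi_n\ge0$ be adapted, with $\sum_t\xi_t\le M$ for a constant $M$. Put $\bar\xi_t=\mathbb E_{t-1}\xi_t$. Then $\|\sum_t\bar\xi_t\|_2\le\sqrt2M$.*

*Proof.* $\mathbb E(\sum_t\bar\xi_t)^2\le2\mathbb E\sum_t\bar\xi_t\sum_{s\ge t}\bar\xi_s=2\mathbb E\sum_t\bar\xi_t\sum_{s\ge t}\xi_s\le2M^2$. ∎

## Appendix B: Proofs

### B.1 Notation and set up

In a fixed round, let $U$ be the selected action, and define
$$a=\mathbb EG(U),\qquad \ell=\mathbb E|U|,$$
with expectations over $Z$. Thus $a\le V$ and $\ell\le1$. We write $a_t,\ell_t$ for their values after $t$ rounds and $U_{t+1}$ for the next selection.

The $j$th play of an action has $|u|^2\le1/j$, since $j-1$ earlier plays force $\sigma_x^2\le1/(j-1)$. Also, $\det\Sigma_t=(1-|U_t|^2)\det\Sigma_{t-1}$. These two facts give, on every path,
$$\sum_{t\le n}|U_t|^2\le2\Psi_n,\qquad \sum_{t\le n}|U_t|\le2\sqrt{n\min\{K,\Psi_n\}}.\tag{3}$$

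### B.2 A one-sided inequality for quadratic forms

In this subsection, $B\succeq0$ is arbitrary and $\mathcal U$ is any finite set of vectors. The usual moment comparisons for Gaussian chaos control $\max_u|Q_u|$. The policy only gives us information about $\max_uQ_u$, so we need a one-sided version.

**Lemma 3.** *Given thresholds $\psi_u\in(0,\infty]$, there is an even function $\tilde u(Z)\in\mathcal U\cup\{0\}$ with $\mathbb EQ_{\tilde u}(Z)\ge0$ and the following property. Almost surely, if some $u\in\mathcal U$ has $|Z^\top u|^2>\psi_u$, then $\tilde u$ is such a vector.*

*Proof.* The function $\phi(Z)=\max\{0,\max_u(|Z^\top u|^2-\psi_u)\}$ is convex. Let $\tilde u$ attain the maximum, with the zero vector representing the term $0$. Break ties by the largest $Q_u(Z)$, and then by a fixed order.

For $s\ge0$, the matrix $(I+sB)Z$ is distributed as $Z$ plus independent centred noise. Jensen's inequality gives $\mathbb E\phi((I+sB)Z)\ge\mathbb E\phi(Z)$. By dominated convergence, the right derivative of the left side at $s=0$ is $2\mathbb EQ_{\tilde u}(Z)$. ∎

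For a unit vector $v$, adding $Tv$ to the first column of $Z$ changes $Q_u(Z)$ by $T\beta_u(z_1)+T^2\alpha_u$, where
$$\beta_u(z)=(v^\top Bu)(z^\top u)+(v^\top u)(z^\top Bu),\qquad \alpha_u=(v^\top Bu)(v^\top u).$$

**Lemma 4.** *Let $F(Z)=\max_{u\in\mathcal U\cup\{0\}}Q_u(Z)$ and $H=\mathbb EF$.*

*(i) We have $\|F\|_2\le CH$. Hence $\mathbb P(F\ge H/2)\ge p_1$ for an absolute constant $p_1>0$.*

*(ii) For a unit vector $v$, a standard Gaussian vector $z$ and $t>0$,*
$$\mathbb P\big(\exists u\in\mathcal U:\ |\beta_u(z)|>2t+2\sqrt m\,|\alpha_u|\big)\le\frac{CH}{t\sqrt m}.$$

*Proof.* We may assume $B\succ0$. The general case follows from $B+\delta I$ by dominated convergence and Fatou's lemma. The substitution $(u,B)\mapsto(Bu,B^{-1})$ then exchanges $u$ and $Bu$, and preserves $Q_u$, $\alpha_u$ and $\beta_u$. Write $Z=(Z'+Z'')/\sqrt2$ with independent standard Gaussian matrices.

*(i)* Fix $u$, and put
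$$G=G(u),\qquad q=Q_u(Z''),\qquad S=|Bu|^2|Z''^\top u|^2+|u|^2|Z''^\top Bu|^2 .$$
Given $Z''$, the variable $2Q_u(Z)$ has mean $q+mG$. Its linear part in $Z'$ has variance $S+2Gq$. Its quadratic part has variance $m(|u|^2|Bu|^2+G^2)\ge2mG^2$. Therefore
$$\mathbb E[4Q_u(Z)^2\mid Z'']\ge S+(q+mG)^2+2G(q+mG)\ge S/2.\tag{4}$$
The last step is clear if $q+mG\ge0$. Otherwise $S\ge2G|q|\ge2G^2$, and the other two terms sum to at least $-G^2$.

Let $S_1(Z)=\max_u|Bu||Z^\top u|$. Apply Lemma 3 to $Z''$ with $\psi_u=t^2/|Bu|^2$. The resulting selection satisfies
$$2\mathbb EQ_{\tilde u}(Z)=\mathbb E[Q_{\tilde u}(Z'')+mG(\tilde u)]\ge0.$$
Using (4) and Lemma 1 conditionally on $Z''$, we get
$$H\ge\mathbb E(Q_{\tilde u}(Z))_+\ge\tfrac12\mathbb E|Q_{\tilde u}(Z)|\ge ct\,\mathbb P(S_1>t).$$
Thus the seminorm $S_1$ has median at most $CH$, and $\|S_1\|_2\le CH$. By the substitution, the same holds for $S_2(Z)=\max_u|u||Z^\top Bu|$.

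Since $|\nabla F|\le S_1+S_2$ almost everywhere, the Poincaré inequality gives $\operatorname{Var}F\le CH^2$. The probability bound follows from the Paley–Zygmund inequality.

*(ii)* Put $\xi=Z'^\top v$, $z=Z''\xi/|\xi|$ and $s=\mathbb E|\xi|\in[\sqrt{m/2},\sqrt m]$. Then $z$ is standard Gaussian and independent of $Z'$, and
$$\mathbb E[Z'Z'^\top\mid z]=mI,\qquad \mathbb E[Z''Z''^\top\mid z]=zz^\top+(m-1)I,\qquad \mathbb E[Z'Z''^\top\mid z]=s\,vz^\top.$$
Consequently $\mathbb E[2Q_u(Z)\mid z]\ge Q_u(z)+s\beta_u(z)$, where $Q_u(z)=(z^\top u)(z^\top Bu)$.

Call the two summands of $\beta_u$, in order, $\beta_u'$ and $\beta_u''$. They satisfy $\beta'_u\beta''_u=\alpha_uQ_u(z)$. Suppose that
$$|\beta_u'|>t+s|\alpha_u|.\tag{5}$$
If $|\beta_u''|\le|\beta_u'|/2$, then $|\beta_u|\ge t/2$. Otherwise $|\alpha_uQ_u(z)|>|\beta_u'|^2/2\ge2st|\alpha_u|$, so $|Q_u(z)|>2st$. In both cases, $\max\{|Q_u(z)|,s|\beta_u|\}\ge st/2$.

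Condition (5) is a threshold on $(z^\top u)^2$, so Lemma 3 with one column supplies a selection $\tilde u(z)$. The function $Q_{\tilde u}(z)$ is even with nonnegative mean, and $\beta_{\tilde u}(z)$ is odd. Hence
$$\begin{aligned}2H&\ge\mathbb E(Q_{\tilde u}+s\beta_{\tilde u})_+\ge\tfrac12\mathbb E|Q_{\tilde u}+s\beta_{\tilde u}|\\&=\tfrac12\mathbb E\max\{|Q_{\tilde u}|,s|\beta_{\tilde u}|\}\ge\tfrac{st}4\,\mathbb P(\text{some }u\text{ satisfies (5)}).\end{aligned}$$
The substitution gives the same bound for $\beta''_u$. A union bound finishes the proof. ∎

### B.3 Progress in one round

We return to a fixed round of $\pi_m$. Fix the absolute constant $p=\min\{p_0/10,\,p_1/3\}$. The first lemma is the Cauchy–Schwarz argument of classical design theory [2], which is also used in [6].

**Lemma 5.** *For every spectral projector $P$ of $B$, some action satisfies*
$$u^\top PBu\ge\frac{(\operatorname{tr}PB)^2}{\Phi(1+\sigma_x^2)}.$$
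*In particular, $\max_uG(u)\ge V^2/(\kappa\Phi)$.*

*Proof.* With $\tilde M=\Sigma^{1/2}M(\mu)\Sigma^{1/2}$,
$$(\operatorname{tr}PB)^2\le\operatorname{tr}(PB\tilde M)\operatorname{tr}(PB\tilde M^{-1})\le\max_x\big[(1+\sigma_x^2)u^\top PBu\big]\operatorname{tr}(WM(\mu)^{-1}).$$
Take the infimum over $\mu$. ∎

**Lemma 6.** *For a suitable $C$, the number $h=C\big(a+\ell\sqrt{aVL/m}\big)$ satisfies $\mathbb P(g(U,Z)>h)\le p$. Moreover, every action satisfies*
$$G(u)\le36h,\qquad |u||Bu|\le36\sqrt m\,h.\tag{6}$$

*Proof.* Let $\Xi$ be the maximum of $|B^{1/2}(ZZ^\top/m-I)w|$ over the directions $w=u/|u|$ of the nonzero actions. By (2),
$$g(U,Z)\le2G(U)+2\sqrt{G(U)}\,|U|\,\Xi.$$
By Markov's inequality for $G(U)$ and $|U|$, the first claim follows once $\Xi\le C\sqrt{VL/m}$ with probability at least $1-p/3$. The union bounds below run over the action directions or over a $\frac12$-net, whichever is smaller. This set has at most $5^L$ points, and using the net costs a factor of two.

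If $m<L$, then with the required probability $\max_w|Z^\top w|\le C\sqrt L$ and $\|B^{1/2}Z\|_F\le C\sqrt{mV}$. This gives $\Xi\le\sqrt V+C\sqrt{VL/m}$, which suffices.

If $m\ge L$, fix a unit vector $w$ and put $y=Z^\top w$. Then $ZZ^\top w=|y|^2w+|y|\zeta$ with $\zeta\sim N(0,I-ww^\top)$. For $s\ge1$, the tail bounds of Appendix A give
$$|B^{1/2}(ZZ^\top/m-I)w|\le C\sqrt V\big(\sqrt{s/m}+s/m\big)$$
with probability at least $1-3e^{-s}$. Take $s=CL$ and a union bound.

Next, $g(u,Z)\le g(U,Z)$ and $p<p_0$. Lemma 1 therefore forces $\|g(u,\cdot)\|_2\le36h$ for every action. The mean of this score is $G(u)$. With $b=Bu-G(u)u/2$, its variance is
$$\frac2m\|ub^\top+bu^\top\|_F^2\ge\frac4m|u|^2|b|^2\ge\frac{|u|^2|Bu|^2}m,$$
because $G(u)|u|\le|Bu|$. This proves (6). ∎

Lemmas 5 and 6 give, in every round,
$$V^2\le C\kappa\Phi\big(a+\ell\sqrt{aVL/m}\big).\tag{7}$$
The next lemma removes $\kappa$ and replaces $m$ by $m+\log d$. Write $\rho=\rho_m(d,K)$.

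**Lemma 7.** *There is $V_\circ>0$, depending only on the problem, $d$ and $m$, such that whenever $V\le V_\circ$ and $\ell\le p^2/d$,*
$$V^2\le C\rho\,\Phi\big(a+\ell\sqrt{aV/d}\big).\tag{8}$$

*Proof.* If $h>\sqrt d\,V^2/\Phi$, then (8) follows from $L/m\le\rho^2$. So assume $h\le\sqrt d\,V^2/\Phi$.

*Step 1: a good action in a spectral band.* The eigenvalues of $B$ below $V/(2d)$ sum to at most $V/2$. Hence one of the bands $[V/(2d),V/\sqrt{2d})$ and $[V/\sqrt{2d},V]$ has a projector $P$ with $\operatorname{tr}PB\ge V/4$. Let $u_*$ be the action given by Lemma 5, and put $G_*=u_*^\top PBu_*$.

If this action had $\sigma_x^2>1$, then $|u_*|^2>1/2$, and (6) would give
$$\frac12\cdot\frac V{2d}\cdot\frac{V^2}{16\kappa\Phi}\le|u_*|^2|Bu_*|^2\le36^2\,md\,\frac{V^4}{\Phi^2}.$$
This is impossible for small $V$. Also, $G(u_*)\le36\sqrt d\,V^2/\Phi$. So for small enough $V_\circ$,
$$G_*\ge\frac{V^2}{32\Phi},\qquad G(u_*)\le\frac V{2d}.\tag{9}$$

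Put $T=\frac12\sqrt{\log d}$. If $m\ge T^2$, then $L/m\le5\rho^2/d$, and (8) follows from $G_*\le36h$. Assume from now on that $m<T^2$.

*Step 2: shifting one draw.* Let $v=Pu_*/|Pu_*|$. Then $\alpha_{u_*}=G_*$. The endpoints $\lambda_-<\lambda_+$ of the band have ratio $\sqrt{2d}$, so every action satisfies
$$|\alpha_u|\le\sqrt{\lambda_+G(u)}\,\sqrt{G(u)/\lambda_-}=(2d)^{1/4}G(u).\tag{10}$$
Obtain $Z^\sharp$ by adding $Tv$ to the first column of $Z$. Let $U^\sharp$ be the action selected on $Z^\sharp$. By (2),
$$\mathbb Eg(u_*,Z^\sharp)=G(u_*)+\frac{T^2}m\big(2G_*-G(u_*)|Pu_*|^2\big)\ge\frac{T^2G_*}m,$$
where we used (9) and $|Pu_*|^2\le2dG_*/V$. By Lemma 1, with probability at least $p_0$,
$$Q_{U^\sharp}(Z^\sharp)\ge\frac m2\,g(u_*,Z^\sharp)\ge\frac{T^2G_*}{72}.\tag{11}$$

*Step 3: bounding the shifted winner.* The likelihood ratio of $Z^\sharp$ to $Z$ has second moment $e^{T^2}=d^{1/4}$. Hence $\mathbb P(U^\sharp\in S)\le d^{1/8}\,\mathbb P(U\in S)^{1/2}$ for every set $S$.

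Let $\mathcal U$ be the set of actions with $|u|^2\le1/d$. By Markov's inequality and $\ell\le p^2/d$, with probability at least $1-2p$,
$$U^\sharp\in\mathcal U,\qquad G(U^\sharp)\le d^{1/4}a/p^2.\tag{12}$$
For $u\in\mathcal U$, equations (2) and (6) give
$$\frac2mQ_u(Z)\le g(U,Z)+36h\Big(1+\frac{\|Z\|_F^2}{md}\Big).$$
So the maximum $F$ of Lemma 4 is at most $Cmh$ with probability at least $1-2p$. Since $2p<p_1$, part (i) of that lemma gives $H\le Cmh$. Part (ii) then shows that, with probability at least $1-p$,
$$|\beta_u(z_1)|\le C\sqrt m\,h+2\sqrt m\,|\alpha_u|\qquad\text{for all }u\in\mathcal U.$$
Combine these bounds with (10), (12) and $\sqrt m<T$. With probability at least $1-5p$,
$$Q_{U^\sharp}(Z^\sharp)\le F+T|\beta_{U^\sharp}(z_1)|+T^2|\alpha_{U^\sharp}|\le CT\sqrt m\,h+CT^2\sqrt d\,a.$$

As $5p<p_0$, this event meets the event (11). Therefore
$$G_*\le C\Big(\frac{\sqrt m\,h}T+\sqrt d\,a\Big)\le C\Big(\sqrt d\,a+\ell\sqrt{\frac{aVL}{m+\log d}}\Big).$$
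Finally, $L\ge\log d$ and $m<T^2$ imply $\sqrt d\le C\rho$. Together with (9), this proves (8). ∎

### B.4 Proof of Theorem 1

Call time $t$ *regular* if $V_t\le V_\circ$ and $\ell_t\le\ell_\circ:=p^2/d$. We first show that the total number $I$ of irregular times has finite mean.

By (7), $a_t/V_t^3$ is bounded below by a positive number that does not depend on $t$ or the path. Since $\mathbb E\sum_ta_t\le V_0$, the expected number of times with $V_t>V_\circ$ is finite.

If $\ell_t>\ell_\circ$, then $|U_{t+1}|>\ell_\circ/2$ with conditional probability at least $\ell_\circ/2$. This event occurs at most $4K/\ell_\circ^2$ times on any path. Thus $\mathbb EI<\infty$.

**Part (a).** At a regular time, dividing (8) by $V_t$ and using the AM–GM inequality gives
$$V_t\le C\rho\Phi\Big(\frac{a_t}{V_t}+\frac{\ell_t^2}d\Big).$$
The bound $V_n\ge\Phi/(n+t_0)$ and (3) give
$$\mathbb E\sum_{t\le n}\frac{a_t}{V_t}\le\mathbb E\log\frac{V_0}{V_{n+1}}\le\log n+O(1),\qquad \mathbb E\sum_{t\le n}\ell_t^2\le d\log n+O(1).$$
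Irregular times contribute at most $V_0\,\mathbb EI$. So $J_n(\pi_m)\le C\rho\Phi\log n+O(1)$, and (1) proves (a).

**Parts (b) and (c).** Both follow from the next lemma.

**Lemma 8.** *Let $\Lambda,\Delta>0$ be constants with $\sum_{t\le n}|U_t|\le2\sqrt{\Delta n}$ on every path. Suppose that $V_t^2\le\Lambda\big(a_t+\ell_t\sqrt{a_tV_t/\Delta}\big)$ at all but a random number $I$ of times. Then*
$$\mathbb EV_n\le C\Lambda/n+V_0\,\mathbb P(I>n/2).$$

*Proof.* Fix $y>0$ and put $b_t=\mathbf 1\{V_t>y\}\,a_t/V_t^2$. On every path,
$$\sum_{t<n}\mathbf 1\{V_t>y\}\,\frac{V_t-V_{t+1}}{V_t^2}\le\frac2y.$$
Indeed, the last term with $V_t>y$ is at most $1/y$, and the earlier terms are bounded by the increments of $1/V_t$. Lemma 2 therefore gives
$$\Big\|\sum_{t<n}b_t\Big\|_2\le C/y,\qquad \Big\|\sum_{t<n}\ell_t\Big\|_2\le C\sqrt{\Delta n}.$$

Let $n_y$ count the times $0\le t<n$ at which $V_t>y$ and the assumed inequality holds. At such a time, $1\le\Lambda\big(b_t+\ell_t\sqrt{b_t/(\Delta y)}\big)$. One of the two terms is at least $1/2$, so
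$$1\le2\Lambda b_t+\Big(\frac{4\Lambda^2}{\Delta y}\Big)^{1/3}\ell_t^{2/3}b_t^{1/3}.$$
Sum over these times. Hölder's inequality, applied first to the sum and then to the expectation, yields
$$\|n_y\|_2\le Cn(q+q^{2/3}),\qquad q=\Lambda/(ny).$$

If $V_n>y$ and $I\le n/2$, then $n_y\ge n/2$. For $y\ge\Lambda/n$, this has probability at most $C(\Lambda/(ny))^{4/3}$. Integrating over $y$ proves the lemma. ∎

For (b), regard the problem as a member of $\mathcal P(K,K)$. Use (8) with $\Delta=K$ and $\Lambda=C\rho_m(K,K)\Phi$. Since $\mathbb EI<\infty$, we have $\mathbb P(I>n/2)=o(1/n)$, and (1) gives the claim.

For (c), use (7) with $I=0$, $\Delta=\min\{K,\Psi_n\}$ and $\Lambda=C\kappa\Phi\big(1+\sqrt{L\Delta/m}\big)$. ∎

### B.5 Proof of Theorem 2

Use the prior $N(0,I/d)$, index the coordinates from $0$, and let the goal be coordinate $0$. Set
$$\epsilon^2=700\sqrt{\frac{m+\log d}{dL}}\ \ge\ \frac1d .$$
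If $\epsilon^2$ exceeds a fixed small absolute constant, then $\rho\le C$, and the one-dimensional problem with $\mathcal X=\{1\}$ suffices. We may therefore assume that $\epsilon^2\le1/144$ and that $d$ exceeds a large absolute constant.

The actions are $x_0=(1,0)$ and the decoys $x_w=(\epsilon,w)$ for $w\in\mathcal W$. Here $\mathcal W$ is a subset of the unit ball, specified below and independent of $n$. Every action has $\sigma_x^2\le2/d$.

Fix $n\ge d^2$ and consider any of the first $n$ rounds. Let $n_0$ be the number of plays of $x_0$ so far. Summing over past decoy plays, put
$$N=dI+\sum_sw_sw_s^\top,\qquad \gamma=\epsilon N^{-1}\sum_sw_s,\qquad b_w=\epsilon-w^\top\gamma.$$
The direct measurements alone give precision $d+n_0$, and $1/V\le(\Sigma^{-1})_{00}$. Hence, up to and including time $n$,
$$n_0\le1/V\le d+n_0+\epsilon^2n,\qquad V\ge\frac1{2n},\qquad \operatorname{tr}N\le2n.\tag{13}$$

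**Lemma 9.** *One can choose $\mathcal W$ so that the problem lies in $\mathcal P(d,K)$, and label each round good or bad according to its past, so that:*

*(i) the expected number of bad rounds among the first $n$ is at most $n/d$;*

*(ii) in a good round, with probability at least $1-1/d$ over $\eta\sim N(0,N^{-1})$, some $w\in\mathcal W$ has $b_w\in[\epsilon/2,2\epsilon]$ and $w^\top\eta\ge\frac1{80}\sqrt{dL/n}$.*

*Proof.* **Case 1: $L\le400\log d$.** Let $\mathcal W$ consist of the signed coordinate vectors of $\mathbb R^{d-1}$, and call every round good. There are $2d-1$ actions, $N$ is diagonal, and $|\gamma_j|\le\epsilon$.

For each coordinate, choose the sign for which $w^\top\gamma\le0$. Then $b_w\in[\epsilon,2\epsilon]$. By (13), at least $d/2$ coordinates have $N_{jj}\le8n/d$. For large $d$, the maximum of $d/2$ independent standard Gaussians exceeds $\sqrt{\log d}$ with probability at least $1-1/d$. On this event, some chosen $w$ has $w^\top\eta\ge\sqrt{d\log d/(8n)}$, which proves (ii).

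**Case 2: $L>400\log d$.** Put $k=\lfloor L/20\rfloor$ and $q=d^5\,25^k$. Let the nuisance space consist of $\lfloor(d-1)/k\rfloor\ge d/(2k)$ orthogonal blocks of dimension $k$.

In each block, take a $\frac12$-net of the unit sphere with at most $5^k$ points. Divide every segment joining two points of this net into $q$ equal parts. Let $\mathcal W$ consist of all division points, including endpoints. The number of actions is
$$K'\le2d\,25^kq=2d^6\,625^k\le e^L\le K.$$
Call a round good if $\max_w|b_w|\le\epsilon q/4$.

*Proof of (ii).* The matrix $N$ is block diagonal, and some block has trace at most $4nk/d$. At least half of the eigenvalues of this block are at most $8n/d$. Intersect the span of their eigenvectors with $\gamma^\perp$. This gives a subspace $E$ of dimension $k'\ge k/2-1\ge L/50$.

The projection $\eta_E$ has covariance at least $d/(8n)$ times the identity on $E$. Since $\mathbb P(\chi^2_{k'}<k'/4)\le e^{-9k'/64}\le1/d$, we have $|\eta_E|\ge\frac1{40}\sqrt{dL/n}$ with probability at least $1-1/d$.

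Let $\mathcal C$ be the convex hull of this block's net. It contains the ball of radius $\frac12$ in $E$. So the maximum of $w^\top\eta$ over $\mathcal C\cap\gamma^\perp$ is at least $|\eta_E|/2$. This maximum is attained at a vertex of the section, which lies on a segment joining two net points.

At that vertex, the affine function $w\mapsto b_w$ equals $\epsilon$. In a good round, it changes by at most $\epsilon/2$ between consecutive division points. Move to an adjacent division point in a direction that does not decrease $w^\top\eta$. This point satisfies (ii).

*Proof of (i).* Block inversion gives $(\Sigma x_w)_0=Vb_w$. In a bad round, some decoy therefore has
$$G=\frac{V^2b_w^2}{1+\sigma_x^2}\ge\frac{V^2\epsilon^2q^2}{32}.$$
By Lemma 1, the winning score is at least $G/36$ with probability at least $p_0$.

Chebyshev's inequality gives $\|Z\|_F^2\le4md$ with probability at least $1-1/d$. On that event, $g(U,Z)\le2Q_U(Z)/m\le8dV|U|^2$. Using $V\ge1/(2n)$ and $\epsilon^2\ge1/d$, we conclude that a bad round has
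$$|U|^2\ge\frac{cq^2}{d^2n}$$
with conditional probability at least $p_0/2$.

The $j$th play of an action has $|u|^2\le1/j$. So this event occurs at most $K'd^2n/(cq^2)\le Cn/d^2$ times on any path. The expected number of bad rounds is therefore at most $Cn/d^2\le n/d$. ∎

**Completing the proof.** Consider a good round with $n_0\ge\epsilon^2n$, so that $V\le1/(\epsilon^2n)$. By block inversion, the sampled errors have the form
$$e_i=\theta_i-\hat\theta=\big(\sqrt V\xi_i,\ \eta_i-\sqrt V\xi_i\gamma\big),$$
with independent $\xi_i\sim N(0,1)$ and $\eta_i\sim N(0,N^{-1})$. Put $r=|\xi|$ and $\eta=r^{-1}\sum_i\xi_i\eta_i$. Then $\eta\sim N(0,N^{-1})$.

In these coordinates, the score (2) of $x=x_w$ is
$$g(x_w)=\frac{2Vb_w\big(b_wVr^2+\sqrt V\,r\,w^\top\eta\big)}{m(1+\sigma_x^2)}-\frac{V^2b_w^2}{(1+\sigma_x^2)^2}\Big(1+\frac1m\sum_i(x^\top e_i)^2\Big).$$
The score of $x_0$ is given by the same formula with $b_w$ replaced by $1$ and $w$ by $0$. Hence
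$$g(x_0)\le\frac{2V^2r^2}m-\frac{V^2}4.$$

With probability at least $1-3/d$, three events hold together: the decoy of Lemma 9(ii) exists, $r\le2\sqrt{m+\log d}$, and $\|Z\|_F^2\le4md$. The last event gives $\frac1m\sum_i(x^\top e_i)^2\le8$ for every action. For that decoy,
$$g(x_w)\ge\frac{\epsilon V^{3/2}r\,w^\top\eta}{2m}-36\epsilon^2V^2.$$
Since $36\epsilon^2\le1/4$, it strictly beats $x_0$ as soon as $\epsilon\,w^\top\eta>4r\sqrt V$. This holds by our choice of $\epsilon$:
$$\epsilon\,w^\top\eta\ge\frac\epsilon{80}\sqrt{\frac{dL}n}>\frac{8\sqrt{m+\log d}}{\epsilon\sqrt n}\ge4r\sqrt V.$$

So $x_0$ is played with probability at most $3/d$ in such a round. Adding the bad rounds and the plays made while $n_0<\epsilon^2n$, we find that after $n$ rounds
$$\mathbb En_0\le\epsilon^2n+1+4n/d\le6\epsilon^2n.$$
By (13) and Jensen's inequality,
$$R_n(\pi_m)\ge\frac1{d+7\epsilon^2n}\ge\frac1{8\epsilon^2n}\ge\frac{c\rho}n.$$
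Playing $x_0$ in every round has risk $1/(d+n)\le1/n$. ∎
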